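# Blind Calibration of Every Signal: Random Sensing Strategies Are Nearly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor array with unknown gains can be calibrated by observing one signal through several random matrices. Existing guarantees fix the signal before the matrices are drawn, whereas a device may store its matrices and reuse them. We ask how many sensors $m$ and snapshots $p$ allow one set of matrices to determine *every* signal in $\mathbb R^n$ up to scale, whatever the positive gains. For $2\le p<n$, Gaussian matrices do so almost surely if and only if $m(p-1)\ge 2n-3$, about twice the count for a single signal. They are uniformly stable once this count is exceeded by a constant factor. Our main result is a converse for all real matrices: no design saves more than one sensor when $p$ is odd, or more than $O(1+p^{-1}\log n)$ sensors when $p$ is even. The even case rests on an obstruction in complex cobordism. Savings do occur. We construct designs that beat the Gaussian count, and show that the possibility of using only $mp=2n$ measurements is governed by the Radon–Hurwitz number of $p$.

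**Index Terms**—Blind calibration, uniform recovery, sample complexity, bilinear inverse problems, real Schubert calculus.

## I. Introduction

Cambareri and Jacques [1] proposed to learn the gains of a sensor array by repeating the acquisition of a single unknown signal $x\in\mathbb R^n$. Their model is
$$
y_l=\operatorname{diag}(d)\,A_l\,x,\qquad l\in[p]:=\{1,\dots,p\},\tag{1}
$$
where the matrices $A_l\in\mathbb R^{m\times n}$ are known and the gains $d_1,\dots,d_m>0$ are not. We call $(A_1,\dots,A_p)$ a *design*. If the design is built into an instrument, it has to serve every signal that the instrument will meet. How large must such a design be, and can a carefully chosen one be smaller than a random one?

Earlier guarantees for (1) concern a signal fixed in advance. Projected gradient descent succeeds for sub-Gaussian designs and gains close to one when $\sqrt m\,p\gtrsim(n+m)\log n$ [1], a requirement lowered to $mp\gtrsim(n+m)\log^2(m(p+n))$ in [2]. Linear least squares attains a similar rate [3]. Identifiability has been studied for a different calibration model with several signals [4]. Uniform injectivity is known for generic complex bilinear maps and for deconvolution [5], but the repeated gains in (1) are not generic. The closest result we know is that of Chen and Ng [6] on phase-only measurements, which are a special case of (1) with $p=2$. In our notation they place the minimal $m$ between $n$ and $2n-2$.

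We determine the least number $m^\star(n,p)$ of sensors that serves every signal, up to a small additive term. For all $2\le p<n$,
$$
\frac{2n-5-6\log_2 n}{p-1}-1\ \le\ m^\star(n,p)\ \le\ m_0:=\Big\lceil\frac{2n-3}{p-1}\Big\rceil .\tag{2}
$$
For odd $p$ we obtain $m^\star\in\{m_0-1,m_0\}$, with $m^\star=m_0$ whenever $m_0$ is odd. Table I collects the results.

**Table I.** Sample complexity of (1) for $2\le p<n$. Here $\mathrm{RH}$ is the Radon–Hurwitz number.

| Signals | Design | Condition |
|---|---|---|
| one | Gaussian | $m(p-1)\ge n-1$ suffices |
| all | Gaussian, almost surely | if and only if $m(p-1)\ge2n-3$ |
| all, stably | Gaussian | $m(p-1)\ge(2+\varepsilon)n$ suffices |
| all | best, $p$ odd and $m$ even | if and only if $m(p-1)\ge 2n-3$ |
| all | best, $p$ even | only if $(m+1)(p-1)\ge2n-5-6\log_2n$ |
| all | best, $mp=2n$ and $m$ even | if $m\le \mathrm{RH}(p)+2$; only if $m\le2\,\mathrm{RH}(p)$ |

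The question reduces to whether $m$ subspaces of codimension $p$ are all met non-trivially by one real plane. Over $\mathbb C$ this is a classical Schubert problem, and the number $2n-3$ comes from its dimension count (see [7]). The difficulty is to force a *real* solution. Lower bounds on the number of real solutions are known for Schubert problems with a non-zero cohomological invariant [8] and for special configurations [9]. We need a solution for every configuration and all parameters.

Topological lower bounds on measurement numbers go back to work on quantum tomography [10] and generalised phase retrieval [11]. For $p=2$, the same route gives $m\ge2n-O(\log n)$ from known results on non-singular bilinear maps. For $p>2$, however, each sensor imposes $\binom p2$ bilinear equations of codimension only $p-1$, so that reduction loses the leading constant. We instead adapt the cobordism method of Astey [12] and Davis [13] to these rank conditions.

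Section II gives the geometric formulation and a decoder. Section III proves the guarantees, the converses and the constructions. Section IV applies them to the imaging system of [1], which turns out to be exactly one snapshot short of serving every signal.

## II. A Geometric Approach to Uniform Blind Calibration

### A. Problem Statement

We assume $2\le p<n$ unless stated otherwise. One snapshot never suffices, and with $p\ge n$ one sensor does.

Let $B_i\in\mathbb R^{p\times n}$ collect the $i$-th rows of $A_1,\dots,A_p$, so that sensor $i$ records $r_i=d_iB_ix\in\mathbb R^p$. The objective of [1] is
$$
f(\xi,\gamma):=\frac1{2mp}\sum_{i=1}^m\|\gamma_iB_i\xi-r_i\|^2 .
$$
There the gains are kept in $\mathcal C_\rho:=\{\gamma:\sum_i\gamma_i=m,\ \|\gamma-\mathbf 1\|_\infty\le\rho\}$, for some $\rho\in(0,1)$.

We call a design **universal** if, for all $x\ne0$, all $\xi$ and all positive $d,\gamma$,
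$$
\gamma_iB_i\xi=d_iB_ix\ \ \text{for all } i\in[m]\quad\Longrightarrow\quad \xi=\alpha x\ \text{ for some }\alpha>0.\tag{3}
$$
Then $\gamma_i=d_i/\alpha$ for every sensor with $r_i\ne0$. One cannot ask for more, because each $B_i$ has a kernel and a sensor that records zero reveals nothing about its gain. Adding sensors preserves universality, and $m^\star(n,p)$ is the least $m$ for which a universal design exists.

A two-dimensional subspace $W\subset\mathbb R^n$ is a **blind plane** if every $B_i$ has rank at most one on $W$, that is, if $W$ meets every $\ker B_i$ non-trivially.

**Lemma 1** (Blind Planes). *A design is universal if and only if it has no blind plane. If it has one, then for every $\rho\in(0,1)$ the implication (3) already fails with $d=\mathbf 1$ and $\gamma\in\mathcal C_\rho$.*

*Proof.* Suppose that there is no blind plane. The premise of (3) then forces $\xi=\alpha x$, since otherwise $x$ and $\xi$ would span one. Some $B_ix$ is non-zero, since otherwise every plane through $x$ would be blind. Hence $\alpha=d_i/\gamma_i>0$.

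Conversely, let $W$ be blind. On $W$ write $B_iw=\lambda_i(w)b_i$, with $b_i\in\mathbb R^p$ and a non-zero linear form $\lambda_i$. Choose $x\in W$ with all $\lambda_i(x)\ne0$, and $\xi\in W\setminus\mathbb Rx$ close to $x$. The gains $\gamma_i=\lambda_i(x)/\lambda_i(\xi)$ are close to one and satisfy $\gamma_iB_i\xi=B_ix$. Rescaling $\xi$ and $\gamma$ by reciprocal factors places $\gamma$ in $\mathcal C_\rho$. ∎

Thus knowing that the gains are close to one does not reduce the required size. The next bound is elementary.

**Lemma 2** (Twofold Oversampling). *Every universal design has $mp\ge2n$.*

*Proof.* If $mp<2n$, the linear equations $B_i(\xi-ix)=0$, $i\in[m]$, have a solution $(x,\xi)\ne0$. If $x$ and $\xi$ are independent, they span a blind plane. Otherwise both are multiples of some $z\ne0$, and $B_iz=0$ for all but at most one $i$. A plane containing $z$ and a non-zero vector of the remaining kernel is then blind. ∎

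### B. Solution by a Singular Vector

We measure universality by the margin $\beta\ge0$ defined by
$$
\beta^2:=\min_{\dim W=2}\ \frac1{mp}\sum_{i=1}^m\sigma_{\min}(B_i|_W)^2 .
$$
By Lemma 1, a design is universal exactly when $\beta>0$.

To decode, we eliminate the gains, as in the linear methods of [3], [14]. Let $P_i$ be the orthogonal projector onto a hyperplane of $\mathbb R^p$ orthogonal to $r_i$. Stack the blocks $P_iB_i$ into a matrix $M$, and let $\hat x$ be a right singular vector for its smallest singular value.

**Proposition 1** (Uniform Stability). *Let $\beta>0$ and $r_i=d_iB_ix+\nu_i$, with arbitrary $x$, positive $d$ and arbitrary noise. Put $\sigma^2:=\frac1{mp}\sum_i\|\nu_i\|^2$ and $d_{\min}:=\min_id_i$. Then*
$$
\operatorname{dist}(x,\mathbb R\hat x)\le\frac{\sqrt2\,\sigma}{\beta\,d_{\min}} .
$$
*Moreover, every $(\xi,\gamma)$ with $f(\xi,\gamma)\le f(x,d)$ satisfies $\operatorname{dist}(x,\mathbb R\xi)\le2\sigma/(\beta d_{\min})$.*

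*Proof.* Let $U\in\mathbb R^{n\times2}$ contain the last two right singular vectors of $M$. The matrix $(I-P_i)B_iU$ has rank at most one, so it annihilates a unit vector $t$. Hence $\|P_iB_iU\|_F\ge\|B_iUt\|\ge\sigma_{\min}(B_iU)$. Summing squares gives $2\sigma_{n-1}(M)^2\ge mp\,\beta^2$. Since $P_iB_ix=-P_i\nu_i/d_i$,
$$
\sigma_{n-1}(M)\operatorname{dist}(x,\mathbb R\hat x)\le\|Mx\|\le\sqrt{mp}\,\sigma/d_{\min},
$$
which proves the first claim.

For the second, take a plane $W$ containing $x$ and $\xi$. Then
$$
\|B_i(\gamma_i\xi-d_ix)\|\ge\sigma_{\min}(B_i|_W)\,d_i\operatorname{dist}(x,\mathbb R\xi).
$$
By the triangle inequality, the squares of the left-hand sides sum to at most $4mp\,\sigma^2$. ∎

For comparison, fix $x\ne0$ and take a Gaussian design without noise. Conditionally on the $r_i$, the restriction of $M$ to $x^\perp$ is, in suitable bases, a Gaussian $m(p-1)\times(n-1)$ matrix. So $m(p-1)\ge n-1$ suffices for one signal.

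## III. Recovery Guarantees and Their Limits

We proceed in three steps: $(i)$ we locate the threshold for Gaussian designs; $(ii)$ we show that every design slightly below it has a blind plane; $(iii)$ we construct universal designs inside the remaining gap. Theorem 1 assembles the results. Below, $C$ is an absolute constant whose value may vary.

**Proposition 2** (Gaussian Designs). *Let the entries of the $A_l$ be i.i.d. $\mathcal N(0,1)$, and put $\Delta:=m(p-1)-(2n-4)$.*

1. *If $\Delta\ge1$, the design is almost surely universal, and $\beta\ge e^{-Cmp/\Delta}$ with probability at least $1-3e^{-mp/2}$.*
2. *If $\Delta\le0$, the design fails to be universal with positive probability.*

In particular, if $m(p-1)\ge(2+\varepsilon)n$ with $0<\varepsilon\le1$, then $\Delta\ge\varepsilon mp/6$. The margin is then at least $e^{-C/\varepsilon}$, whatever $n$, $m$ and $p$ are.

*Proof.* 1) Put $N=mp\ge n$, and let $A\in\mathbb R^{N\times n}$ stack the $B_i$. Fix $\eta\in(0,1)$ and $K\ge1$. Comparing volumes in a spherical shell shows that the unit sphere of $\mathbb R^j$ has an $\eta$-net with at most $2j(3/\eta)^{j-1}$ points.

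Every plane has an orthonormal basis $U=(e,e')$ in which $e$ has first coordinate zero. Take a net of the unit sphere of that hyperplane and, for each of its points $\hat e$, a net of the unit sphere of $\hat e^\perp$. Choose $\hat e$ within $\eta$ of $e$. The rotation taking $e$ to $\hat e$ in their common plane moves $e'$ by at most $\eta$. So the nets contain an orthonormal pair $\hat U$ with $\|\hat U-U\|_F\le\sqrt5\,\eta$. Also take a net of the unit circle for each sensor. The number of resulting tuples $(\hat U,\hat t_1,\dots,\hat t_m)$ is at most
$$
4n^2\,4^m(3/\eta)^{2n-4+m}\le C^N\eta^{\Delta-N}.
$$

Suppose that $\beta\le\eta$ and $\|A\|\le K\sqrt N$. Then $\sum_i\|B_iUt_i\|^2\le\eta^2N$ for some $U$ and unit vectors $t_i\in\mathbb R^2$. For a nearby tuple, the vector $g=(B_i\hat U\hat t_i)_i$ satisfies
$$
\|g\|\le\eta\sqrt N+\|A(\hat U-U)\|_F+\eta\|A\hat U\|_F\le5K\eta\sqrt N .
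$$
For a fixed tuple, $g$ is a standard Gaussian vector in $\mathbb R^N$. Bounding its density shows that this event has probability at most $(5\sqrt e\,K\eta)^N$. A union bound gives
$$
\mathbb P\big(\beta\le\eta,\ \|A\|\le K\sqrt N\big)\le(CK)^N\eta^{\Delta}.
$$
Letting $\eta\to0$ and then $K\to\infty$ yields $\mathbb P(\beta=0)=0$. For the quantitative claim, take $K=3$ and $\eta=(3eC)^{-N/\Delta}$, and use $\mathbb P(\|A\|>3\sqrt N)\le2e^{-N/2}$ [15, Cor. 5.35].

2) This also follows from [7], but a direct argument is short. Write the list $1,\dots,n-2$ twice in succession, and cut from it $m$ consecutive blocks $S_i$ of length $p-1\le n-2$. Each block has distinct entries, and each index lies in at most two blocks. Let $B_i$ have first row $(-i,1,0,\dots,0)$, and let its other rows select the coordinates $2+j$ for $j\in S_i$. For $z,z'\in\mathbb R^{n-2}$ and $t\in\mathbb R^m$,
$$
B_i\,(1,\ t_i,\ z+t_iz')=\big(t_i-i,\ (z_j+t_iz_j')_{j\in S_i}\big).
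$$
These $mp$ functions of $(z,z',t)$ vanish at $z=z'=0$, $t_i=i$, and their differential there is onto. By the implicit function theorem, a common zero persists for all nearby designs. At such a zero, $(1,0,z)$ and $(0,1,z')$ span a blind plane. ∎

We turn to arbitrary designs, for which we use the following standard principle.

> **Covering principle.** In a multiplicative cohomology theory, let the classes $\alpha_0,\dots,\alpha_m$ on a manifold restrict to zero on open sets $\mathcal U_0,\dots,\mathcal U_m$, respectively. If these sets cover the manifold, then $\alpha_0\cdots\alpha_m=0$.

Our manifolds are products of two real projective spaces, with points $([x],[\xi])$ and tautological line bundles $L$ and $L'$. We write $h_j(u,v):=\sum_{i=0}^ju^iv^{j-i}$.

**Proposition 3** (Odd Number of Snapshots). *If $p$ is odd and $m$ is even, every universal design has $m(p-1)\ge2n-3$.*

*Proof.* The mod 2 cohomology of $\mathbb{RP}^{n-1}\times\mathbb{RP}^{n-1}$ is $\mathbb F_2[u,v]/(u^n,v^n)$, where $u=w_1(L)$ and $v=w_1(L')$. Let $\mathcal U_0$ be the set where $\langle x,\xi\rangle\ne0$. There $L\otimes L'$ is trivial, so $u+v$ vanishes. Let $\mathcal U_i$ be the set where $B_ix$ and $B_i\xi$ are independent. There $L\oplus L'$ embeds in the trivial bundle $\mathbb R^p$ with a complement of rank $p-2$. The class $w_{p-1}$ of this complement is $h_{p-1}(u,v)$, which therefore vanishes.

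For a universal design these sets cover the product. Hence $(u+v)h_{p-1}^m=0$.

Write $m(p-1)=2E$, where $E$ is even, and let $H_j$ be the coefficient of $u^jv^{2E-j}$ in $h_{p-1}^m$ over $\mathbb Z$. The $H_j$ are symmetric about $j=E$ and sum to the odd number $p^m$, so $H_E$ is odd. Since $h_{p-1}^m$ is a square and $E+1$ is odd, $H_{E+1}$ is even. Thus $u^{E+1}v^E$ has an odd coefficient in $(u+v)h_{p-1}^m$. This forces $E+1\ge n$. ∎

For even $p$ this argument can lose a factor of two. For instance, when $p=2$ and $n$ is a power of two, $(u+v)^n$ already vanishes. The next lemma retains information modulo all powers of two.

We use these facts about complex cobordism $MU^*$ [16, Parts I–II].

- Complex vector bundles have Chern classes in $MU^*$, which obey the Whitney formula and vanish above the rank. The top class is the Euler class. It appears in the Gysin sequence and vanishes if the bundle has a nowhere-zero section.
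- The ring $\Omega:=MU^*(\mathbb{CP}^a\times\mathbb{CP}^a)$ equals $MU^*(\mathrm{pt})[u,v]/(u^{a+1},v^{a+1})$ and lies in even degrees. Here $u,v$ are the first Chern classes of the tautological bundles.
- For line bundles, $c_1(H\otimes H')=F(c_1H,c_1H')$, where $F$ is a formal group law. By Quillen's theorem, every commutative one-dimensional formal group law over a commutative ring $R$ is the image of $F$ under a homomorphism $MU^*(\mathrm{pt})\to R$.

**Lemma 3** (An Integral Obstruction). *Let $p=2q$, $a=\lfloor n/2\rfloor-1$ and $c=\lceil(m+1)/2\rceil$. If a universal design exists, then*
$$
P:=(u+v)^c\,h_{q-1}(u,v)^m
$$
*is a multiple of $2-uv(u+v)$ in the ring $\Lambda:=\mathbb Z[u,v]/(u^{a+1},v^{a+1})$.*

*Proof.* Restrict the design to $\mathbb R^{2a+2}\subset\mathbb R^n$, where it still has no blind plane. Put $Y=\mathbb{RP}^{2a+1}\times\mathbb{RP}^{2a+1}$.

*Step 1: a subring of $MU^*(Y)$.* The map $\mathbb{RP}^{2a+1}\to\mathbb{CP}^a$ is the circle bundle of the square of the tautological bundle, and it pulls the tautological bundle back to $L_{\mathbb C}:=L\otimes\mathbb C$. So the circle bundles
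$$
Y\longrightarrow\mathbb{RP}^{2a+1}\times\mathbb{CP}^a\longrightarrow\mathbb{CP}^a\times\mathbb{CP}^a
$$
have Euler classes $F(v,v)$ and $F(u,u)$, respectively. Since $\Omega$ has no odd part, the Gysin sequence of the second bundle identifies the even-degree cobordism of the middle space with $\Omega/(F(u,u))$. The Gysin sequence of the first then shows that
$$
\bar\Omega:=\Omega/\big(F(u,u),F(v,v)\big)
$$
injects into $MU^*(Y)$, with $u=c_1(L_{\mathbb C})$ and $v=c_1(L'_{\mathbb C})$.

*Step 2: a relation in $\bar\Omega$.* Identify $\mathbb R^p$ with $\mathbb C^q$. Two vectors of $\mathbb C^q$ are dependent over $\mathbb R$ exactly when they are dependent over $\mathbb C$ and their Hermitian product is real. We treat these two conditions separately.

Let $\mathcal U_i\subset Y$ be the set where $B_ix$ and $B_i\xi$ are independent over $\mathbb C$. There $L_{\mathbb C}\oplus L'_{\mathbb C}$ has a complement of rank $q-2$ in $\mathbb C^q$. By the Whitney formula, its class $c_{q-1}$ is $\pm h_{q-1}(u,v)$. So $h_{q-1}$ vanishes on $\mathcal U_i$. This also holds for $q=1$, when $\mathcal U_i$ is empty.

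Let $\mathcal U_0$ be the set where the $m+1$ real bilinear forms
$$
\langle x,\xi\rangle\qquad\text{and}\qquad \operatorname{Im}\big((B_ix)^*B_i\xi\big),\quad i\in[m],
$$
are not all zero. After padding with a zero if necessary, they give a nowhere-zero section of $2c$ copies of $(L\otimes L')^*\cong L\otimes L'$. That bundle is the sum of $c$ copies of $L_{\mathbb C}\otimes L'_{\mathbb C}$, so $F(u,v)^c$ vanishes on $\mathcal U_0$.

A point outside all these sets would give orthogonal vectors spanning a blind plane. The covering principle and Step 1 therefore give $F(u,v)^ch_{q-1}^m=0$ in $\bar\Omega$. In this ring, $F(u,v)=F(u,v)-F(v,v)$ is $u-v$ times a unit. Hence
$$
(u-v)^c\,h_{q-1}^m=0\quad\text{in }\bar\Omega.\tag{4}
$$

*Step 3: specialisation.* Let $R:=\Lambda/(2-uv(u+v))$ and $\alpha:=u^2+uv+v^2$. In $R$,
$$
\alpha u-u^3=\alpha v-v^3=2 .
$$
Consider the formal group law $F_R$ of the Weierstrass equation $\mathsf y^2+\alpha\,\mathsf x\mathsf y+\mathsf y=\mathsf x^3$. We borrow this curve and its cubic equation for 2-torsion from Rezk [17]. By [18, §IV.1], the inverse series of $F_R$ is
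$$
\iota(z)=\frac{z}{-1+\alpha z+w(z)},
$$
where $w(z)=z^3+\cdots$ solves $w=z^3+\alpha zw+w^2$.

At $z=u$ the element $-u^3$ solves this equation, because $u^3(1-\alpha u+u^3)=-u^3$. Two nilpotent solutions $w,w'$ satisfy $(w-w')(1-\alpha u-w-w')=0$, so they coincide. Thus $w(u)=-u^3$ and $\iota(u)=u$, which gives $F_R(u,u)=0$. In the same way $F_R(v,v)=0$.

Quillen's theorem now provides a homomorphism $\bar\Omega\to R$ sending $u,v$ to $u,v$, so (4) holds in $R$. Finally, in $R$ we have $u-v=(u+v)-2v=(u+v)(1-uv^2)$, and the last factor is a unit. Hence $P=0$ in $R$. ∎

Lemma 3 will force a run of coefficients to be divisible by a large power of two. The next lemma shows that such a run is short. For $q=1$ it is the classical fact that a power of two dividing $\binom Dj$ is at most $D$.

**Lemma 4** (Consecutive Coefficients). *Let $k\ge1$ and*
$$
Q(z)=(1+z+\dots+z^{q-1})^m(1+z)^k=\sum_jQ_jz^j ,
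$$
*and let $D=\deg Q$. If $2^s>D$ and $0\le J<D$, then $Q_{J-q+1},\dots,Q_J$ are not all divisible by $2^s$.*

*Proof.* Put $S=(1+z+\dots+z^{q-1})(1+z)$, which has degree $q$. Then $SQ'=TQ$ for some $T\in\mathbb Z[z]$ of degree at most $q-1$. Suppose that the $q$ coefficients are all divisible by $2^s$, and let $G=\sum_{j\le J}Q_jz^j$.

The coefficient of $z^r$ in $SG'-TG$ is an integer combination of the coefficients of $G$ with indices in $[r+1-q,\,r+1]$. For $r<J$ it equals the corresponding coefficient of $SQ'-TQ=0$. For $r\ge J$ it is divisible by $2^s$ by assumption. Since $S(0)=Q(0)=1$, we obtain in $\mathbb Z[[z]]$
$$
(G/Q)'=\frac{SG'-TG}{SQ}\equiv0\pmod{2^s}.
$$
Write $G/Q=1+\sum_{j\ge1}g_jz^j$. Then $2^s$ divides $jg_j$, so $g_j$ is even for $1\le j\le D<2^s$. Hence $G\equiv Q$ modulo $(2,z^{D+1})$. This is impossible, since $Q_D=1$ and $\deg G<D$. ∎

**Proposition 4** (Even Number of Snapshots). *If $p$ is even, every universal design satisfies*
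$$
(m+1)(p-1)\ge2n-5-6\lfloor\log_2n\rfloor .
$$

*Proof.* Keep the notation of Lemma 3, and put $\varphi=uv(u+v)$ and $b=\lfloor\log_2n\rfloor$. The ring $\Lambda$ is graded and torsion-free, and $P$ is homogeneous of degree $D_0=m(q-1)+c$. Write $P=(2-\varphi)Z$ and compare homogeneous parts. This gives $Z_j=0$ for $j<D_0$, then $2Z_{D_0}=P$, and $2Z_{j+3}=\varphi Z_j$ for $j\ge D_0$. Consequently
$$
\varphi^bP=2^{b+1}Z_{D_0+3b}.
$$

Take $Q$ as in Lemma 4 with $k=c+b$, so that $D=D_0+b$. Then $\varphi^bP=\sum_jQ_j\,u^{j+b}v^{D-j+b}$. Reading off the monomials that are non-zero in $\Lambda$, we find
$$
2^{b+1}\mid Q_j\qquad\text{for }D-J\le j\le J,\quad\text{where }J:=a-b.\tag{5}
$$

Suppose that this range contains at least $q$ integers. Then $0<D\le2J<n<2^{b+1}$. If $J\ge D$, (5) contradicts $Q_D=1$. If $J<D$, it contradicts Lemma 4. So $2J-D+1\le q-1$, which gives
$$
2D+p\ge4a+4-4b\ge2n-2-4b .
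$$
It remains to substitute $2D=m(p-2)+2c+2b\le m(p-1)+2+2b$. ∎

We now show that the Gaussian count can be beaten. If $p$ is an odd multiple of $2^{4i+j}$ with $0\le j\le3$, its Radon–Hurwitz number is $\mathrm{RH}(p)=8i+2^j$. We need two classical facts (see [19]).

- There are $\mathrm{RH}(p)-1$ skew-symmetric, pairwise anticommuting matrices $J_l\in\mathbb R^{p\times p}$ with $J_l^2=-I$.
- By Adams' theorem, a linear space of real $p\times p$ matrices whose non-zero members are invertible has dimension at most $\mathrm{RH}(p)$.

Polynomial identities have been used before to construct non-singular bilinear maps [20] and frames for phase retrieval [21]. Our design samples a vector-valued polynomial and perturbs the samples in anticommuting directions.

**Proposition 5** (Clifford Designs). *Let $r:=\mathrm{RH}(p)\ge2$ and $n=kp$ with $k\ge2$. There is a universal design with*
$$
m=2k-1+s\ \text{ sensors},\qquad s:=\Big\lceil\frac{2k-3}{r-1}\Big\rceil .
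$$

*Proof.* Identify $\mathbb R^n$ with the polynomial maps $\phi:\mathbb R\to\mathbb R^p$ of degree less than $k$. Split $[2k-3]$ into groups $G_1,\dots,G_{r-1}$ of size at most $s$. Put $K_i=J_l$ for $i\in G_l$, and $K_i=0$ for $2k-3<i\le m$. Define
$$
B_i^\epsilon\phi:=\phi(i)+\epsilon K_i\,\phi'(i).
$$
We claim that this design is universal for all sufficiently small $\epsilon>0$.

If not, there are $\epsilon_\nu\to0$ and blind planes whose orthonormal bases $(\phi_\nu,\psi_\nu)$ converge to an orthonormal pair $(\phi,\psi)$. The polynomial $\phi\wedge\psi$ has degree at most $2k-2$ and vanishes at $m\ge2k$ points, so it is zero. In particular,
$$
\langle K\phi,\psi\rangle\equiv0\quad\text{for every skew-symmetric }K.\tag{6}
$$

Fix $j\in G_l$. At least $2k-1$ indices of $[m]$ lie outside $G_l$. By Lagrange interpolation there are weights $\lambda_i$, supported on $\{j\}\cup([m]\setminus G_l)$ and with $\lambda_j=1$, such that $\sum_i\lambda_ig(i)=0$ whenever $\deg g\le2k-2$. Since the planes are blind and $J_l$ is skew-symmetric,
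$$
\sum_i\lambda_i\,\big\langle J_lB_i^{\epsilon_\nu}\phi_\nu,\ B_i^{\epsilon_\nu}\psi_\nu\big\rangle=0 .
$$
The term $\sum_i\lambda_i\langle J_l\phi_\nu,\psi_\nu\rangle(i)$ vanishes exactly, by the choice of weights. Dividing by $\epsilon_\nu$ and passing to the limit gives
$$
\sum_i\lambda_i\Big[\langle J_lK_i\phi',\psi\rangle+\langle J_l\phi,K_i\psi'\rangle\Big](i)=0 .
$$

For $i\notin G_l$, the matrix $K=J_lK_i=K_i^\top J_l$ is skew-symmetric. The bracket is then the derivative of $\langle K\phi,\psi\rangle$, which is zero by (6). For $i=j$, the bracket equals
$$
\omega:=\langle\phi,\psi'\rangle-\langle\phi',\psi\rangle .
$$
Thus $\omega(j)=0$ for every $j\in[2k-3]$. The terms of degree $2k-3$ in $\omega$ cancel, so $\deg\omega\le2k-4$ and $\omega\equiv0$.

On an interval where $\phi\ne0$ we have $\psi=g\phi$ for a scalar function $g$, and there $\omega=g'\|\phi\|^2$. Hence $g$ is constant and $\psi$ is a constant multiple of $\phi$. This contradicts orthonormality. ∎

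These designs can attain the bound of Lemma 2, whereas a Gaussian design needs $mp\ge2n+m-3$ to be almost surely universal.

**Proposition 6** (Designs with $2n$ Measurements). *Let $m\ge4$ be even and $mp=2n$. A universal design exists if $m\le\mathrm{RH}(p)+2$, and only if $m\le2\,\mathrm{RH}(p)$.*

*Proof.* Write $m=2k$, so that $n=kp$. The first claim is the case $s=1$ of Proposition 5.

For the second, take a universal design. No $x\ne0$ is annihilated by $k$ of the $B_i$. Otherwise, for each of the other $k$ sensors, require $B_i\xi$ to lie on a fixed line containing $B_ix$. These are $k(p-1)\le n-2$ linear equations, so they have a solution $\xi\notin\mathbb Rx$, and $x,\xi$ span a blind plane.

It follows that $X:=\bigcap_{i>k+1}\ker B_i$ has dimension $p$, and that $B_ix\ne0$ for $0\ne x\in X$ and $i\le k+1$. Also, the map $\xi\mapsto(B_i\xi)_{i\le k+1}$ is injective, so its cokernel $X'$ has dimension $p$. For $\gamma\in\mathbb R^{k+1}$ with $\sum_i\gamma_i=0$, let $T_\gamma:X\to X'$ send $x$ to the class of $(\gamma_iB_ix)_{i\le k+1}$.

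Suppose that $T_\gamma x=0$ with $\gamma\neq0$ and $x\ne0$. Then $B_i\xi=\gamma_iB_ix$ for some $\xi$ and all $i\le k+1$. As $\gamma$ is not constant, $\xi\notin\mathbb Rx$, and again $x,\xi$ span a blind plane. So the $T_\gamma$ form a $k$-dimensional space whose non-zero members are invertible. Adams' theorem gives $k\le\mathrm{RH}(p)$. ∎

**Theorem 1** (Sample Complexity of Universal Blind Calibration). *Let $2\le p<n$ and $m_0=\lceil(2n-3)/(p-1)\rceil$.*

1. *Almost every design with $m_0$ sensors is universal, so $m^\star\le m_0$.*
2. *If $p$ is odd, then $m^\star\ge m_0-1$. If $m_0$ is also odd, then $m^\star=m_0$.*
3. *If $p$ is even, then $m^\star\ge(2n-5-6\log_2n)/(p-1)-1$.*
4. *If $p\in\{2,4,8\}$ divides $n$, then $m^\star\le m_0-1$.*
5. *Along an infinite sequence of pairs $(n,p)$, $\ (p-1)\,m^\star=2n-(2-o(1))\log_2n$.*

*Proof.* Claims 1 and 3 are Propositions 2 and 4. For claim 2, apply Proposition 3 to the largest even integer below $m_0$, and recall that adding sensors preserves universality. For claim 4, we have $\mathrm{RH}(p)=p$, and the number of sensors in Proposition 5 equals $m_0-1$.

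For claim 5, take $p=2^{4j+3}$, $m=\mathrm{RH}(p)+2=2\log_2p+4$ and $n=mp/2$. Lemma 2 and Proposition 6 give $m^\star=m$. Then $(p-1)m=2n-m$, and $m=(2-o(1))\log_2n$ as $j\to\infty$. ∎

Claims 1–3 imply (2). In particular, once $p\ge3+6\log_2n$, no design saves more than two sensors over a Gaussian one. Claim 5 shows that no converse of the form $m(p-1)\ge2n-C$ can hold.

## IV. Worked Examples

The figures in this section follow from the results above. No simulation is involved.

### A. Phase Transition in the Number of Snapshots

Suppose that the number $m\ge2$ of sensors is fixed by the hardware. Gaussian designs become almost surely universal at
$$
p_0=1+\Big\lceil\frac{2n-3}{m}\Big\rceil
$$
snapshots. By Lemma 2, no design is universal with $p_0-2$ snapshots or fewer. By (2), a design with $p_0-1$ snapshots can be universal only if the remainder $2n-3-m(p_0-2)$, which lies in $[1,m]$, is at most $p_0+6\log_2n$. For every larger remainder, $p_0$ is the exact optimum over all designs.

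The imaging experiment of [1] has $n=2^{14}$, $m=2^{10}$ and $p=32$. Here $p_0=33$, and the remainder is $1021>33+84$. So **every** choice of the 32 sensing matrices leaves a blind plane, although a given image is recovered almost surely. With 33 Gaussian snapshots, almost surely every signal is determined up to scale.

### B. Phase-Only Measurements

Take $p=2$, identify $\mathbb R^n$ with $\mathbb C^N$, and let $B_ix=b_i^*x\in\mathbb C$. Unknown positive gains leave only the phases of the $b_i^*x$. Universality is then the uniform recovery property of [6], where the minimal number of measurements is placed in $[2N,4N-2]$. Proposition 4 raises the lower end to $4N-O(\log N)$.

In this special case there is also an elementary link with phase retrieval. A plane spanned by $x$ and $\xi$ is blind exactly when
$$
|b_i^*(x+\mathrm i\xi)|=|b_i^*(x-\mathrm i\xi)|\quad\text{for all }i .
$$
Every pair of vectors has the form $x\pm\mathrm i\xi$, and the two differ by a unimodular factor exactly when $x$ and $\xi$ are dependent over $\mathbb R$. So the design is universal if and only if the $b_i$ allow phase retrieval, and the bounds of [10] and [21] apply as well. In particular, Vinzant's 11 vectors in $\mathbb C^4$ [22] give $m^\star(8,2)\le11=m_0-2$. The limit of one saved sensor for odd $p$ therefore does not extend to even $p$.

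## V. Conclusion

Serving every signal with one design costs $mp\approx2n+m$ measurements, against $n+m$ for a single signal. Gaussian designs attain this count, are uniformly stable a constant factor above it, and are optimal up to $O(1+p^{-1}\log n)$ sensors among all real designs.

We have not determined $m^\star$ exactly for all even $p$, or for odd $p$ with even $m_0$, and we do not know whether $m_0-m^\star$ is bounded. The factor of two in Proposition 6 and the sharp dependence of the margin on $\Delta$ also remain open. Priors on the signal can change the count. For non-negative signals, for instance, one all-ones snapshot reveals the gains up to scale, and $m(p-1)\ge n-1$ suffices.
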